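# A Short Proof of the Hierarchy of Q-value Functions for Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic search is a standard way to plan for a team of agents under uncertainty, and its guarantees rest on upper bounds for the optimal value. For decentralized POMDPs (Dec-POMDPs), Oliehoek, Spaan, and Vlassis (2008) proved that three such bounds are ordered: $Q^*\le Q_{\rm BG}\le Q_{\rm POMDP}\le Q_{\rm MDP}$. Their proof passes through models with every possible communication delay. In this paper we obtain the whole hierarchy from one backward induction, whose step is a chain of three inequalities. The argument covers both forms of $Q^*$ and all histories, including those that an optimal policy never reaches. We also recover the description of the bounds by delayed communication, and we show by truncating policy trees that a longer delay cannot raise the value.

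## 1. Introduction

A basic problem in artificial intelligence is to coordinate agents that share a goal but see different parts of their environment. The *decentralized partially observable Markov decision process (Dec-POMDP)* models this problem. Solving it over a finite horizon is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002), so exact planners often use optimistic estimates to discard most policies without evaluating them.

Three common estimates give the agents extra information. Under $Q_{\rm MDP}$ they will see the state. Under $Q_{\rm POMDP}$ they share their observations at once, and under $Q_{\rm BG}$ they share them one stage late. Oliehoek, Spaan, and Vlassis (2008), abbreviated OSV below, proved in their Theorem 5.1 that these estimates form a hierarchy above the optimal Q-value function $Q^*$. This article gives a simpler proof of that theorem.

### 1.1 Contributions

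The laborious part of the OSV proof is $Q^*\le Q_{\rm BG}$, which is reached by shortening the communication delay one stage at a time. We compare the two functions directly. Once the joint history and the current joint action are fixed, each agent's next action is a function of its own next observation, and $Q_{\rm BG}$ maximizes over exactly such functions. This puts all three inequalities in a single induction, with no intermediate models or auxiliary value functions.

The comparison of delays $k$ and $k+1$ is then unnecessary for the hierarchy. Since it is of independent interest, we prove it too, replacing the four lemmas of OSV by one paragraph.

The theorems and models are those of OSV, and only the proofs are our contribution. None of the proofs relies on an external result.

### 1.2 Overview of Article

Section 2 fixes the model, and Section 3 discusses earlier arguments and what we take from them. Section 4 treats the two forms of $Q^*$. Section 5 defines the approximate Q-value functions and proves the hierarchy, and Section 6 concludes. Delayed communication is treated in the appendix.

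## 2. Decentralized POMDPs

### 2.1 Formal Model

**Definition 2.1.** A *Dec-POMDP* with $n$ agents consists of:

- finite nonempty sets of states $\mathcal S$, joint actions $\mathcal A=\times_i\mathcal A_i$ and joint observations $\mathcal O=\times_i\mathcal O_i$;
- transition probabilities $T(s'\mid s,a)$ and observation probabilities $O(o\mid a,s')$;
- a real reward function $R(s,a)$;
- an initial state distribution $b^0$ and a finite horizon $h\ge1$.

The stages are $t=0,\dots,h-1$. Agent $i$ chooses the component $a_i$ of each joint action and sees only the component $o_i$ of each joint observation. The team seeks to maximize the expected sum of rewards.

### 2.2 Histories

A *joint history* at stage $t$ is a sequence $\theta=(a^0,o^1,\dots,a^{t-1},o^t)$. We write $\theta_i$ for agent $i$'s part of it, and $\theta ao$ for its extension by $a$ and $o$.

Each history has a *joint belief* $b_\theta$ over states. The empty history has belief $b^0$, and the others are given by Bayes' rule:

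$$
P(o\mid\theta,a)\,b_{\theta ao}(s')=O(o\mid a,s')\sum_s T(s'\mid s,a)\,b_\theta(s). \tag{2.1}
$$

Here $P(o\mid\theta,a)$ is the sum of the right side over $s'$. If it is zero, we let $b_{\theta ao}$ be any distribution, and (2.1) still holds.

We put $R(\theta,a)=\sum_s b_\theta(s)R(s,a)$. When $\theta$ and $a$ are clear from context, $\mathbb E_o$ denotes expectation over $o\sim P(\cdot\mid\theta,a)$. Summing (2.1) over $o$ gives

$$
\mathbb E_o\, b_{\theta ao}(s')=\sum_s T(s'\mid s,a)\,b_\theta(s). \tag{2.2}
$$

### 2.3 Policies

**Definition 2.2.** A *pure joint policy* is a map from joint histories to joint actions of the form $\pi(\theta)=\langle\pi_1(\theta_1),\dots,\pi_n(\theta_n)\rangle$. Its restriction to stage $t$ is a *joint decision rule* $\delta^t$.

This includes the policies that read only the observations in $\theta_i$.

**Definition 2.3.** A *Bayesian game (BG) policy* is a map $\beta:\mathcal O\to\mathcal A$ of the form $\beta(o)=\langle\beta_1(o_1),\dots,\beta_n(o_n)\rangle$. The set of these maps is denoted $\mathcal B$.

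## 3. Overview of Existing Proof Methods

### 3.1 Comparing Backups

Hauskrecht (2000) ordered several approximations for single-agent POMDPs by comparing their backup operators, using monotonicity and the exchange of sums and maxima. The inequality $Q_{\rm POMDP}\le Q_{\rm MDP}$ comes from that work, and we use the same classical method throughout. OSV also remark that the backups for $Q_{\rm BG}$ and $Q_{\rm POMDP}$ differ only in their maximization, which is the reason for our middle inequality.

### 3.2 Revealing Information

Szer, Charpillet, and Zilberstein (2005, Theorem 5.1) showed that revealing the state gives an admissible heuristic. They use the fact that the continuation of a joint policy after a fixed joint history is again a joint policy. Our first inequality uses a one-stage form of this fact.

Koops, Junges, and Jansen (2024, Theorem 2) give a general form of the familiar argument that more information enlarges the set of policies. Their heuristics are defined as maxima over enlarged policy sets, so admissibility is immediate. The functions in the hierarchy, however, are defined by recursions. To apply the argument, one must first show that each recursion computes the optimum over a suitable set of multistage policies, from every history and joint action. For $Q_{\rm BG}$ and $Q_{\rm POMDP}$ this takes both a bound on all such policies and a policy attaining the bound. Nayyar, Mahajan, and Teneketzis (2013) develop dynamic programming results of this kind for delayed sharing. Our proof of the hierarchy needs neither the enlarged policy sets nor these optimality results.

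### 3.3 Comparing Communication Delays

Oliehoek and Vlassis (2007) introduced $Q_{\rm BG}$ and argued informally for the hierarchy. The formal proof of OSV uses an augmented MDP for each delay $k$, building on Aicardi, Davoli, and Minciardi (1987) and Ooi and Wornell (1996). It splits the value into the reward of the next $k$ stages and a remainder, with a recursion for each. An outer induction moves $k+1$ stages at a time, and an inner induction carries the hypothesis across the stages in between. This is the closest earlier work, and the only complete proof of the full statement that we know.

## 4. Optimal Q-value Functions

OSV define $Q^*$ in two ways. We need only one property of these definitions: each gives the value of following some joint policy from the next stage onward.

Every Q-value recursion in this article adds a continuation term to an immediate reward. **At the last stage, $t=h-1$, the continuation term is omitted.**

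### 4.1 The Normative Form

The Q-value function of a pure joint policy $\pi$ is

$$
Q^\pi(\theta,a)=R(\theta,a)+\mathbb E_o\,Q^\pi\bigl(\theta ao,\pi(\theta ao)\bigr). \tag{4.1}
$$

The *normative* optimal Q-value function is $Q^*=Q^{\pi^*}$, where $\pi^*$ is an optimal pure joint policy.

### 4.2 The Sequentially Rational Form

The second form takes as arguments a stage-$t$ history $\theta$ and a past joint policy $\varphi=(\delta^0,\dots,\delta^t)$. With $a=\delta^t(\theta)$, it is

$$
Q^*(\theta,\varphi)=R(\theta,a)+\mathbb E_o\,Q^*\bigl(\theta ao,(\varphi,\delta_\varphi)\bigr). \tag{4.2}
$$

Here $\delta_\varphi$ is a joint decision rule $\delta$ for stage $t+1$ that maximizes the expectation of $Q^*(\theta',(\varphi,\delta))$ over the histories $\theta'$ generated by $\varphi$. It depends on $\varphi$ but not on $\theta$.

Append $\delta_\varphi$ to $\varphi$, and repeat until a full joint policy $\pi$ is obtained. Along this sequence of past policies, (4.2) is the recursion (4.1). Hence

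$$
Q^*(\theta,\varphi)=Q^\pi\bigl(\theta,\delta^t(\theta)\bigr). \tag{4.3}
$$

If $\varphi$ is randomized, the right side of (4.2) is averaged over $a\sim\delta^t(\cdot\mid\theta)$. The appended rules are still pure, and (4.1) at stage $t$ uses only those rules. So (4.3), and the bounds below, hold with the same averaging.

## 5. Approximate Q-value Functions

### 5.1 $Q_{\rm MDP}$

The underlying MDP has Q-values

$$
M^t(s,a)=R(s,a)+\sum_{s'}T(s'\mid s,a)\max_{a'}M^{t+1}(s',a'). \tag{5.1}
$$

For a stage-$t$ history, one defines $Q_{\rm MDP}(\theta,a)=\sum_s b_\theta(s)M^t(s,a)$. Averaging (5.1) over $b_\theta$ and using (2.2) gives

$$
Q_{\rm MDP}(\theta,a)=R(\theta,a)+\mathbb E_o\sum_{s'}b_{\theta ao}(s')\max_{a'}M^{t+1}(s',a'). \tag{5.2}
$$

### 5.2 $Q_{\rm POMDP}$

In the underlying POMDP, the next joint action may depend on the whole joint observation. Indexing beliefs by their histories, we have

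$$
Q_{\rm POMDP}(\theta,a)=R(\theta,a)+\mathbb E_o\max_{a'}Q_{\rm POMDP}(\theta ao,a'). \tag{5.3}
$$

### 5.3 $Q_{\rm BG}$

For $Q_{\rm BG}$, the next joint action must be chosen by a BG policy:

$$
Q_{\rm BG}(\theta,a)=R(\theta,a)+\max_{\beta\in\mathcal B}\mathbb E_o\,Q_{\rm BG}\bigl(\theta ao,\beta(o)\bigr). \tag{5.4}
$$

### 5.4 The Hierarchy of Bounds

**Theorem 5.1 (Hierarchy of upper bounds; OSV).**

**(a)** *For every pure joint policy $\pi$, joint history $\theta$ and joint action $a$,*

$$
Q^\pi(\theta,a)\le Q_{\rm BG}(\theta,a)\le Q_{\rm POMDP}(\theta,a)\le Q_{\rm MDP}(\theta,a). \tag{5.5}
$$

*In particular, the first term may be replaced by $Q^*(\theta,a)$, or by $Q^*(\theta,\varphi)$ for any $\varphi$ that prescribes $a$ at $\theta$.*

**(b)** *$Q_{\rm POMDP}$ and $Q_{\rm BG}$ are the optimal Q-value functions of the models with communication delays $0$ and $1$, respectively.*

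*Proof.* We prove (5.5) by backward induction on the stage of $\theta$. At stage $h-1$, all four terms equal $R(\theta,a)$.

Let $\theta$ be at stage $t<h-1$, and assume (5.5) at stage $t+1$. Subtract $R(\theta,a)$ from all four terms. By (4.1), (5.4), (5.3) and (5.2), the claim becomes

$$
\begin{aligned}
\mathbb E_o\,Q^\pi\bigl(\theta ao,\pi(\theta ao)\bigr)
&\le \max_{\beta\in\mathcal B}\mathbb E_o\,Q_{\rm BG}\bigl(\theta ao,\beta(o)\bigr)\\
&\le \mathbb E_o\max_{a'}Q_{\rm POMDP}(\theta ao,a')\\
&\le \mathbb E_o\sum_{s'}b_{\theta ao}(s')\max_{a'}M^{t+1}(s',a').
\end{aligned}
$$

Each line uses the corresponding inequality of the induction hypothesis.

1. We have $Q^\pi\le Q_{\rm BG}$ at $\theta ao$. The map $o\mapsto\pi(\theta ao)$ belongs to $\mathcal B$, because for fixed $\theta$ and $a$ its component $\pi_i(\theta_ia_io_i)$ depends only on $o_i$.
2. For all $\beta$ and $o$, we have $Q_{\rm BG}(\theta ao,\beta(o))\le Q_{\rm POMDP}(\theta ao,\beta(o))$, and $\beta(o)$ is one choice of $a'$.
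3. For all $a'$ and $o$, we have $Q_{\rm POMDP}(\theta ao,a')\le\sum_{s'}b_{\theta ao}(s')M^{t+1}(s',a')$, and each $M^{t+1}(s',a')$ is at most its maximum over actions.

This proves (5.5). The statements about $Q^*$ follow by taking $\pi=\pi^*$, or the policy in (4.3). Part (b) is a substitution in the definition of the delayed models, carried out in Appendix A.2. $\square$

## 6. Conclusions

The four functions in the hierarchy differ in how the next joint action is chosen: by one given BG policy, by the best BG policy, from the joint observation, or from the state. Comparing these choices over a single stage proves the hierarchy. The optimality of $\pi^*$ plays no role, which is why one argument covers both forms of $Q^*$, on and off the optimal path.

## Appendix A. Proofs for Delayed Communication

### A.1 The Model with Delay $k$

With delay $k\ge0$, each agent at stage $t+k$ knows the joint history $\theta$ of stage $t$, in addition to its own history. Under a pure policy it can reconstruct its own recent actions, so its choice is a function of $\theta$ and its last $k$ observations. OSV model this by an augmented MDP that selects these functions of $k$ observations at stage $t$, given $\theta$. We recall the construction.

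A *joint tree* $p$ of depth $d$ gives each agent $i$ an action for every sequence of fewer than $d$ observations from $\mathcal O_i$. A tree of depth $0$ is empty, a tree of depth $1$ is a joint action, and a tree of depth $2$ is a pair $(a,\beta)\in\mathcal A\times\mathcal B$.

For $d\ge1$, the *root* of $p$ is its first joint action, and $p_o$ is the joint tree of depth $d-1$ that remains after observation $o$. We write $p\preceq r$ if $p$ is a truncation of $r$, allowing $p=r$. If $p\preceq r$ and $p$ is nonempty, then the roots agree and $p_o\preceq r_o$.

**Definition A.1.** The *augmented MDP with delay $k$* is specified at stage $t$ as follows.

- A state is a pair $(\theta,q)$, where $\theta$ is a stage-$t$ joint history and $q$ is a joint tree of depth $\min(k,h-t)$. The tree holds the decisions already committed to.
- An action $\beta$ adds one layer to $q$, giving a tree $p=q\circ\beta$. If $q$ already has depth $h-t$, the only action is the empty one, and $p=q$.
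- With $a$ the root of $p$, the reward is $R(\theta,a)$. The next state is $(\theta ao,p_o)$, with probability $P(o\mid\theta,a)$.

Let $Q_k(\theta,q,\beta)$ be its optimal Q-value function. The pair $(q,\beta)$ is the same data as the tree $p=q\circ\beta$, so we write $Q_k(\theta,p)$. **At stage $t$, the tree argument of $Q_k$ always has depth $\min(k+1,h-t)$.** In this notation, the Bellman equation defining $Q_k$ is

$$
Q_k(\theta,p)=R(\theta,a)+\mathbb E_o\max_{p'\succeq p_o}Q_k(\theta ao,p'),\qquad a=\text{root of }p. \tag{A.1}
$$

### A.2 Relation to the Other Q-value Functions

*Proof of Theorem 5.1(b).* For $k=0$, the trees $p$ and $p'$ are joint actions and $p_o$ is empty. Thus (A.1) is (5.3), and $Q_0=Q_{\rm POMDP}$.

For $k=1$, an augmented state is a pair $(\theta,a)$, with optimal value $V(\theta,a)=\max_{p\succeq a}Q_1(\theta,p)$. At the last stage this is $R(\theta,a)$. At earlier stages $p=(a,\beta)$ and $p_o=\beta(o)$, so (A.1) reads

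$$
Q_1\bigl(\theta,(a,\beta)\bigr)=R(\theta,a)+\mathbb E_o\,V\bigl(\theta ao,\beta(o)\bigr).
$$

Maximizing over $\beta\in\mathcal B$ shows that $V$ satisfies (5.4). Hence $V=Q_{\rm BG}$. $\square$

The Dec-POMDP itself is the case $k=h$. There the only choice in (A.1) is $p'=p_o$. If $p$ is the tree that takes $a$ at $\theta$ and follows $\pi$ afterwards, then (A.1) is (4.1), so $Q_h(\theta,p)=Q^\pi(\theta,a)$.

### A.3 Longer Delays Cannot Raise the Value

**Theorem A.1 (OSV).** *For every $k\ge0$, every state $(\theta,q)$ of the augmented MDP with delay $k$, and every action $\beta$ available there,*

$$
\max_{\beta'}Q_{k+1}(\theta,q\circ\beta,\beta')\le Q_k(\theta,q,\beta).
$$

*Proof.* In the notation of (A.1), the claim is that $p\preceq r$ implies $Q_{k+1}(\theta,r)\le Q_k(\theta,p)$. We use backward induction on the stage $t$ of $\theta$. The trees $p$ and $r$ have the same root $a$, so the immediate rewards and the distributions of $o$ agree. This settles $t=h-1$.

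For $t<h-1$, fix $o$ and any candidate $r'\succeq r_o$ in the maximum for $Q_{k+1}$. Let $p'$ be the truncation of $r'$ to depth $\min(k+1,h-t-1)$. We have $p_o\preceq r_o\preceq r'$, and $p_o$ has depth $\min(k,h-t-1)$, so $p_o\preceq p'$. Thus $p'$ is a candidate in the maximum for $Q_k$, and the induction hypothesis gives

$$
Q_{k+1}(\theta ao,r')\le Q_k(\theta ao,p').
$$

For every $o$, the maximum in (A.1) for $Q_{k+1}$ is therefore at most the one for $Q_k$. Taking expectations and adding $R(\theta,a)$ completes the induction. $\square$
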